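# Node Biases Carry Signals Across Every Graph, at a Cost Set by the Degrees Along a Geodesic

Claude

*Autonomous unpublished manuscript*

## Abstract

The biased Laplacian $L_\mu$ gives each edge of a graph the average of two node weights, and is used to steer propagation in Graph Neural Networks. Unlike free edge weights, a node bias cannot open a path without also opening the edges that leave it. In this work, we ask what this leakage costs. Given a geodesic between two nodes of any graph, let $\ell_j$ be the smaller endpoint degree of its $j$-th edge. We construct a bias with $\|L_\mu\|=\mathcal O(\sum_j\ell_j)$ whose quantum walk transfers an absolute constant fraction of the signal from one node to the other. A second bias does the same with a Chebyshev filter of order $\mathcal O(\sum_j\sqrt{\ell_j})$. Both bounds are optimal up to constants on every tree. At distance $r$, the transfer probability can be raised to $1-\mathcal O(1/r)$ on every graph, whereas the squared sensitivity of every biased heat kernel is $\mathcal O(1/r)$.

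## 1 Introduction

Graph Neural Networks (GNNs) often respond very weakly to the features of distant nodes, a phenomenon known as *oversquashing* (Alon and Yahav, 2021). To counter it, Berlureau (2025) combines a learned node bias $\mu$ with the Continuous-Time Quantum Walk (CTQW) $e^{-iL_\mu}$, and also proposes a cheaper unitary operator built from Chebyshev polynomials. Corollary 5.1.3 of that work shows that a bias raises the transfer probability between two leaves of a star to at least $1/4$. Zosso et al. (2026) use $L_\mu$ in Chebyshev filters and obtain gains in sensitivity and commute time on bottlenecked graphs.

The learned biases are interpreted as highlighting a route. However, weighting a node activates *all* of its edges, so a long route comes with side branches that can scatter the signal at every step. This raises a question specific to the node parametrization: **can a bias route a signal between any two nodes of any graph, and what do the side branches cost?**

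Results on quantum state transfer use other controls. With free edge weights in an adjacency Hamiltonian, one can isolate a path and use the chain of Christandl et al. (2004). Loop weights at the source and target give high fidelity under a cospectrality hypothesis, in time exponential in the distance (Lippner and Shi, 2024). On the path graph, loops next to the endpoints give almost linear time (Lippner and Shi, 2026). Weakly coupled pendant nodes also give high fidelity (Wójcik et al., 2005), even across disordered chains (Kay and Tamon, 2025). For a fixed operator, Herath et al. (2026) show that Chebyshev polynomials maximize first-arrival sensitivity among bounded polynomial filters, but this maximum can be exponentially small.

We show that routing is always possible, with no assumption on symmetry or degrees. We also determine its cost on all trees and all bounded-degree graphs. To our knowledge, these are the first transfer guarantees for $L_\mu$ that hold uniformly over all graphs and all pairs of nodes.

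## 2 Setup and notations

Let $G$ be a finite, simple, connected graph with node set $V$ and $n=|V|$. We write $\mathcal N(x)$ for the neighborhood of $x$ and $e_x$ for its basis vector. Norms are Euclidean or spectral. The Laplacian $S_x$ of the star at $x$ is defined by
$$g^\top S_xf=\sum_{z\sim x}(g(x)-g(z))(f(x)-f(z)).$$
A *bias* is a function $\mu:V\to\mathbb R_{\ge0}$. Its Laplacian is
$$L_\mu=\frac12\sum_{x\in V}\mu(x)S_x,$$
with edge weights $w_{xy}=\frac12(\mu(x)+\mu(y))$. Biased Laplacians are thus exactly the non-negative combinations of the $S_x$.

For a linear layer $X'=FXW$, the Jacobian $\partial X'_u/\partial X_v$ equals $F_{uv}W^\top$. We therefore call $|F_{uv}|$ the *sensitivity*. For a CTQW, its square is the *transfer probability*.

**Geodesic notation.** Fix $u\ne v$ and a shortest path $P=(x_0,\dots,x_r)$ from $u$ to $v$. Let $d_j$ be the degree of $x_j$, and set
$$\ell_j=\min(d_{j-1},d_j),\qquad \rho=\sum_{j=1}^r\ell_j,\qquad \sigma=\sum_{j=1}^r\sqrt{\ell_j}.$$
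Every node has at most three neighbors on $P$, so $\rho\le3n$ and $\sigma\le\sqrt{3nr}$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, which we do not optimize. Our biases vanish at some nodes. By continuity, they can be made strictly positive at an arbitrarily small loss. All proofs are in the Appendices.

## 3 The cost of biased quantum propagation

### 3.1 Transfer on every graph

In $e^{-iL_\mu}$, the evolution time is absorbed into $\mu$. The natural cost is therefore $\|L_\mu\|$, the running time of the walk once its generator has norm one.

**Theorem 3.1 (Cost of transfer).** *There are absolute constants $c,C>0$ such that the following holds for every graph and every geodesic $P$.*

*(i) Some bias supported on $P$ satisfies*
$$\|L_\mu\|\le C\rho\quad\text{and}\quad \big|[e^{-iL_\mu}]_{uv}\big|\ge c.$$

*(ii) Every bias with $|[e^{-iL_\mu}]_{uv}|\ge\alpha$ satisfies $\|L_\mu\|\ge\alpha r$. If all edges of $P$ are bridges, it satisfies $\|L_\mu\|\ge\alpha\rho/4$.*

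Hence the least cost of sensitivity $c$ is $\Theta(\rho)$ on every tree, and $\Theta(r)$ on every graph of bounded degree. The minimum in $\ell_j$ matters: a hub between two low-degree nodes costs $\mathcal O(1)$ however large it is, while a bridge between two hubs is expensive.

Unitarity alone cannot give such a result. If $u$ is the root of a complete binary tree and $v$ has depth $r$, symmetry forces $|F_{uv}|^2\le2^{-r}$ for every function $F$ of the unbiased Laplacian with $\|F\|\le1$.

### 3.2 Near-perfect transfer at long range

The constant $c$ is small. For distant nodes it can be replaced by almost one, and the price depends only on the surroundings of the two endpoints.

**Theorem 3.2 (Near-perfect transfer).** *Let $k\ge2$ and $r\ge2k+9$. Let $\Delta$ be the largest degree of a node within distance $k+3$ of $u$ or $v$. Some bias satisfies*
$$\big|[e^{-iL_\mu}]_{uv}\big|^2\ge1-\frac4k\quad\text{and}\quad\|L_\mu\|\le C(k,\Delta)\,\rho.$$

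Taking $k=\lfloor(r-9)/2\rfloor$ or $k=\lceil4/\varepsilon\rceil$ gives the following.

**Corollary 3.2.1.** *On every graph, two nodes at distance $r\ge13$ admit a bias with transfer probability at least $1-8/(r-10)$. On graphs of maximum degree $\Delta$, for $0<\varepsilon<1$ and $r\ge 8/\varepsilon+11$, probability $1-\varepsilon$ is reached at cost $\mathcal O_{\Delta,\varepsilon}(r)$.*

Some condition on the pair is needed. With free edge weights, two adjacent nodes always admit perfect transfer. With a node bias they need not.

**Proposition 3.1.** *On the five-node graph with edges $au$, $uv$, $vb$, $vb'$, $bb'$, we have $\sup_\mu|[e^{-iL_\mu}]_{uv}|<1$.*

### 3.3 Comparison with the heat kernel

No bias, at any cost, gives diffusion the same reach.

**Proposition 3.2.** *For every graph and every bias, $[e^{-L_\mu}]_{uv}^2\le15/(r+1)$.*

As the distance grows, the best sensitivity thus tends to one for the biased CTQW and to zero for the biased heat kernel, uniformly over all graphs.

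## 4 The order of biased Chebyshev filters

We now turn to polynomial filters, whose degree is the number of message-passing rounds. For $\mu\neq0$, set
$$\tilde L_\mu=\frac{2L_\mu}{\|L_\mu\|}-I,\qquad \mathcal V_k=e^{ik\arccos\tilde L_\mu}.$$
The operator $\mathcal V_k$ is the Chebyshev unitary of Berlureau (2025), applied to $\tilde L_\mu$. Its real part is $T_k(\tilde L_\mu)$, where $T_k$ is the Chebyshev polynomial of the first kind. Approximating the walk of Theorem 3.1 gives a filter of degree $\mathcal O(\rho)$. A different bias does better.

**Theorem 4.1 (Optimal filter order).** *There are absolute constants $c,C>0$ such that the following holds for every graph and every geodesic $P$.*

*(i) There are a bias supported on $P$ and an order $k\le C\sigma$ such that*
$$|[\mathcal V_k]_{uv}|\ge|[T_k(\tilde L_\mu)]_{uv}|\ge c.$$

*(ii) Suppose all edges of $P$ are bridges. If $q$ is a complex polynomial with $|q|\le1$ on $[-1,1]$, and $|[q(\tilde L_\mu)]_{uv}|\ge\alpha>0$ for some bias, then*
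$$\deg q\ge\frac{\sqrt\alpha}{15\log(9/\alpha)}\,\sigma.$$
*Likewise, $|[\mathcal V_k]_{uv}|\ge\alpha$ forces $k\ge c(\alpha)\sigma$, with $c(\alpha)>0$.*

In a tree where the nodes of $P$ have degree $\Delta$, the optimal CTQW cost is therefore $\Theta(r\Delta)$ and the optimal Chebyshev order is $\Theta(r\sqrt\Delta)$. The Chebyshev unitary, introduced to save computation, also crosses high-degree regions strictly faster than the CTQW.

## 5 Designing the bias

All upper bounds rest on one construction. Call $P$ *exceptional* if $r=1$ and $\ell_1<16$, or if $r=2$ and $d_1<16$. A single small star handles these cases.

**Proposition 5.1.** *Let $P$ be a geodesic that is not exceptional. For each of the following properties, there is an operator $H=\sum_jm_jS_{x_j}$ that has it, with $m_j\asymp1/d_j$, $m_j\le1/3$ and $\|H\|\le4$.*

*(a) There are a real number $\kappa$ with $1/\rho\lesssim|\kappa|\lesssim1$ and real vectors $f,g$ of norm $\lesssim1$ such that*
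$$(H-I)f=\kappa e_v,\qquad(H-I)g=\kappa e_u,\qquad f(u)=g(v)=1.$$

*(b) The largest eigenvalue of $H$ is $1$ and is simple. Its unit eigenvector $\psi$ satisfies $|\psi(u)\psi(v)|\gtrsim1$, and every other eigenvalue $\lambda$ satisfies $1-\lambda\gtrsim\sigma^{-2}$.*

Following an idea that goes back to von Neumann and Wigner (1929), we prescribe a wave and solve for the operator. There are three steps:

- **Removing the side branches.** We eliminate the nodes outside $P$ and alternate signs along $P$. All remaining couplings are then non-negative, whatever the graph.
- **Tuning to resonance.** We make the amplitude at $x_j$ inversely proportional to $m_j$. This gives the sign conditions for a fixed-point argument that tunes all nodes at once.
- **Carrying a current.** We obtain the phases from an electrical network, using the sinc-weighted linearization that Jadbabaie et al. (2004) applied to the Kuramoto model.

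Several other ingredients are classical. Theorem 3.2 uses the weak-coupling principle of Wójcik et al. (2005), with end resonators that we build from the bias. The square root in Theorem 4.1(i) is the gap amplification behind Szegedy's (2004) walks, and the trade-off between mass and resistance parallels Belovs (2013). Theorem 4.1(ii) uses the exponential conjugation of Combes and Thomas (1973).

## 6 Conclusion

One weight per node is enough to route a constant fraction of a signal between any two nodes of any graph, and almost all of it at long range. On trees, the side branches replace the length of a route by $\sum_j\ell_j$ for quantum walks and by $\sum_j\sqrt{\ell_j}$ for Chebyshev filters.

These are statements about expressivity for one pair of nodes. They do not show that training finds the required bias. Parallel routes can also lower the cost: on the $r$-dimensional hypercube, a constant bias gives perfect antipodal transfer at cost $\pi r$, while $\rho=r^2$. Determining the optimal cost on all graphs of unbounded degree remains open.

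## Appendix A

### Proof of Proposition 5.1

**Step 1: eliminating the side branches.** Let $Z=V\setminus P$. For $z\in Z$, the set $I_z=\{j:x_j\sim z\}$ lies within three consecutive indices, because $P$ is a geodesic. Let $n_j$ be the number of neighbors of $x_j$ in $Z$. It equals $d_j-1$ at the two ends and $d_j-2$ elsewhere. Set
$$D_j=\begin{cases}d_j&\text{if }d_j\ge16,\\ n_j+3&\text{otherwise,}\end{cases}\qquad m_j=\frac{y_j}{D_j},\qquad y_j\in[\delta,1],\qquad\delta=\frac1{300}.$$
Then $d_j\le D_j\le3d_j$ and $m_j\le1/3$. Moreover $m_j\le1/4$ whenever $n_j\ge1$, so
$$M_z:=\sum_{j\in I_z}m_j\le\frac34.$$
The diagonal entries of $H=\sum_jm_jS_{x_j}$ are at most $5/3$, hence $\|H\|\le4$.

Extend each $\varphi\in\mathbb C^{r+1}$ to $V$ by
$$\mathcal E\varphi(x_j)=(-1)^j\varphi_j,\qquad \mathcal E\varphi(z)=-\frac1{1-M_z}\sum_{j\in I_z}(-1)^jm_j\varphi_j.$$
By Cauchy–Schwarz, $|\mathcal E\varphi(z)|^2\le12\sum_{j\in I_z}m_j|\varphi_j|^2$. Since $n_jm_j\le1$, we get
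$$\|\mathcal E\varphi\|^2\le13\|\varphi\|^2.\tag{1}$$

Put $c_{jk}=\sum_{z:\,j,k\in I_z}(1-M_z)^{-1}$. Direct substitution shows that $(H-I)\mathcal E\varphi$ vanishes on $Z$ and equals $(-1)^j(B\varphi)_j$ at $x_j$, where $B$ is the symmetric matrix
$$B_{jk}=\begin{cases}d_jm_j+\sum_{|l-j|=1}m_l+c_{jj}m_j^2-1&\text{if }k=j,\\ m_j+m_k-c_{jk}m_jm_k&\text{if }|k-j|=1,\\ c_{jk}m_jm_k&\text{if }|k-j|=2,\\0&\text{otherwise.}\end{cases}$$
As $c_{jk}m_j\le4n_jm_j\le4$, we have
$$0\le B_{jk}\le4\min(m_j,m_k)\qquad(|k-j|=2).\tag{2}$$

Now let $|k-j|=1$, with $m_j\ge m_k$ and $c_{jk}\ne0$. Each $z$ counted in $c_{jk}$ has $M_z\le2m_j+1/4$. Thus
$$c_{jk}m_j\le\frac{n_jm_j}{3/4-2m_j}\le\frac{n_j}{3D_j/4-2}\le\frac32.$$
The last inequality holds when $D_j=n_j+3$, and also when $D_j\ge16$ and $n_j\le D_j-1$. So $c_{jk}m_jm_k\le\frac32\min(m_j,m_k)$. For either ordering of $m_j$ and $m_k$, this gives
$$\max\Big\{\frac{m_j+m_k}4,\ m_j-\frac{m_k}2\Big\}\le B_{jk}\le m_j+m_k\qquad(|k-j|=1).\tag{3}$$

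**Step 2: the amplitude profile.** Let $t_1,\dots,t_r>0$ have sum $T$. We will take $t_j=\ell_j$ for (a) and $t_j=\sqrt{\ell_j}$ for (b). If $r=1$, set $\beta_0=\beta_1=\sqrt T$. If $r\ge2$, set $q=16/25$ and define positive numbers by
$$\beta_j^2=T(q^j+q^{r-j})+\sum_{k=1}^rt_kq^{|j-k|}\quad(0<j<r),\qquad\beta_0=\frac{\beta_1}3,\quad\beta_r=\frac{\beta_{r-1}}3.$$
Consecutive interior values have ratio in $[4/5,5/4]$, and all consecutive values have ratio in $[1/3,3]$. Summing geometric series gives
$$\beta_j^2\gtrsim t_j\quad(1\le j\le r),\qquad\beta_0^2\asymp\beta_r^2\asymp\sum_{j=0}^r\beta_j^2\asymp T.\tag{4}$$

Define
$$a_j=\frac{\beta_j}{y_j},\qquad K_{jk}=B_{jk}a_ja_k\ \ (j\neq k),\qquad R_j=\frac{\ell_j}{\beta_j^2},\qquad R=\sum_{j=1}^rR_j.$$
We have $a_j\asymp\beta_j$ and $m_{j-1}+m_j\asymp1/\ell_j$. By (2) and (3),
$$K_{j-1,j}\asymp1/R_j,\qquad0\le K_{j-1,j+1}\lesssim\min(1/R_j,1/R_{j+1}).$$
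Hence, uniformly in $y$ and in $h\in\mathbb R^{r+1}$,
$$\sum_{j<k}K_{jk}(h_j-h_k)^2\asymp\sum_{j=1}^r\frac{(h_j-h_{j-1})^2}{R_j}.\tag{5}$$

**Step 3: the resonance equations.** Let $\mathcal D$ be the compact convex set of pairs $(y,\theta)\in[\delta,1]^{r+1}\times\mathbb R^{r+1}$ with $\theta_0=0$ and $|\theta_j-\theta_{j-1}|\le0.4$ for all $j$. On $\mathcal D$, define
$$F_j=\sum_kB_{jk}\frac{a_k}{a_j}\cos(\theta_k-\theta_j).$$
The cosines exceed $0.9$ when $|k-j|=1$ and are positive when $|k-j|=2$.

*If $y_j=\delta$, then $F_j<0$.* Indeed, $B_{jj}\le5\delta-1/3$. There are at most four other terms. Each has $B_{jk}\le2y_k$ and $a_k/a_j\le9\delta/y_k$. So $F_j\le77\delta-1/3<0$.

*If $y_j=1$, then $F_j\ge0$.* Here $a_k/a_j\ge\beta_k/\beta_j$. For $|k-j|=1$, put $s_k=\min(2,\,0.9\beta_k/\beta_j)$. By (3),
$$m_k+B_{jk}\frac{a_k}{a_j}\cos(\theta_k-\theta_j)\ge m_k+s_k\Big(m_j-\frac{m_k}2\Big)\ge s_km_j.$$
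Dropping the remaining non-negative terms gives $F_j\ge(d_j+\sum_ks_k)/D_j-1$. This is non-negative if $d_j\ge16$. If $d_j<16$, we use that $P$ is not exceptional:

- If $j$ is an end, then $r\ge2$, $s_k=2$ and $D_j=d_j+2$.
- If $j$ is interior, then $r\ge3$, so $j$ has an interior neighbor. Thus $\sum_ks_k\ge0.9(1/3+4/5)>1$, while $D_j=d_j+1$.

**Step 4: the fixed point.** Given $(y,\theta)\in\mathcal D$, consider the network on $\{0,\dots,r\}$ with conductances $K_{jk}\operatorname{sinc}(\theta_k-\theta_j)$, where $\operatorname{sinc}t=(\sin t)/t$. The sinc factors lie in $[0.8,1]$ for $|k-j|\le2$. By (5) and the Dirichlet principle, the effective conductance between $0$ and $r$ is $\asymp1/R$.

Fix $\Theta\ge0$. Let $\theta'$ be the harmonic potential with $\theta'_0=0$ and $\theta'_r=\Theta$. Its total current is $J\asymp\Theta/R$. An electrical flow is acyclic, so no edge carries more than $J$. Hence $|\theta'_j-\theta'_{j-1}|\le C_0\Theta R_j/R$ for an absolute constant $C_0\ge1$. Assume that
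$$\Theta\le\Theta_*:=\frac{0.4\,R}{C_0\max_jR_j}.$$
Let $y'_j$ be the point of $[\delta,1]$ nearest to $y_j-F_j$. Then $(y,\theta)\mapsto(y',\theta')$ maps $\mathcal D$ continuously into itself, so it has a fixed point by Brouwer's theorem.

At this point, $F_j>0$ would force $y_j=\delta$, and $F_j<0$ would force $y_j=1$. Both contradict Step 3, so $F_j=0$ for all $j$. Set $\varphi_j=a_je^{i\theta_j}$. Since $\theta=\theta'$,
$$\overline{\varphi_j}\,(B\varphi)_j=a_j^2F_j+i\sum_{k\ne j}K_{jk}\sin(\theta_k-\theta_j)=iJ\,(\mathbf 1_{j=0}-\mathbf 1_{j=r}).\tag{6}$$

**Step 5: proof of (a).** Take $t_j=\ell_j$, so that $T=\rho$ and $\max_jR_j\lesssim1$. If $\Theta_*\le\pi/2$, choose $\Theta=\Theta_*$. Otherwise, let $\Theta$ be the largest odd multiple of $\pi/2$ not exceeding $\Theta_*$. Since $\Theta_*\ge0.4/C_0$ and $\Theta\ge\Theta_*/3$, we have $|\sin\Theta|\gtrsim1$ and $J\gtrsim1$. Define
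$$f=\frac{\mathcal E(\operatorname{Re}\varphi)}{a_0},\qquad g=(-1)^r\frac{\mathcal E(\operatorname{Re}(e^{-i\Theta}\varphi))}{a_r},\qquad\kappa=(-1)^r\frac{J\sin\Theta}{a_0a_r}.$$
By (6), the only nonzero entries of $B\varphi$ are $iJ/a_0$ at $0$ and $-iJe^{i\Theta}/a_r$ at $r$. Taking real parts gives the identities in (a). By (1) and (4), $\|f\|,\|g\|\lesssim1$ and $|\kappa|\gtrsim1/\rho$. Finally, $|\kappa|=\|(H-I)f\|\lesssim1$.

**Step 6: proof of (b).** Take $t_j=\sqrt{\ell_j}$ and $\Theta=0$. Then $T=\sigma$, $R\lesssim\sigma$, $\theta=0$ and $Ba=0$. So $\psi=\mathcal Ea/\|\mathcal Ea\|$ satisfies $H\psi=\psi$, and $|\psi(u)\psi(v)|\gtrsim1$ by (1) and (4).

Write any $\xi\in\mathbb R^V$ as $\xi=\mathcal E((a_jh_j)_j)+\zeta$, with $\zeta$ supported on $Z$. Since $(H-I)\mathcal E$ vanishes on $Z$ and $Ba=0$,
$$\xi^\top(I-H)\xi=\sum_{j<k}K_{jk}(h_j-h_k)^2+\sum_{z\in Z}(1-M_z)\zeta(z)^2.$$
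By (5) and Cauchy–Schwarz, $(h_j-h_0)^2\lesssim R\,\xi^\top(I-H)\xi$ for every $j$. If $\xi\perp\psi$, it follows that
$$\|\xi\|^2\le\|\xi-h_0\mathcal Ea\|^2\le26\sum_ja_j^2(h_j-h_0)^2+2\|\zeta\|^2\lesssim\sigma^2\,\xi^\top(I-H)\xi.$$
This proves (b). □

## Appendix B

### Proof of Theorem 3.1

*(i)* If $P$ is exceptional, it lies in the star of a node $x\in P$ of degree less than $16$, and $[S_x^r]_{uv}\ne0$. Hence $[e^{-itS_x}]_{uv}\neq0$ for some $t>0$. There are finitely many such marked stars, so the constants are absolute.

Otherwise, take $H,f,g,\kappa$ from Proposition 5.1(a). Let $U_t=e^{-it(H-I)}$ and $p(t)=e_u^\top U_tf$. Then
$$p(0)=1,\qquad p'(t)=-i\kappa[U_t]_{uv},\qquad\kappa\,p(t)=i\frac d{dt}\,g^\top U_tf.$$
Put $N=\|f\|\|g\|$ and $\tau=4N/|\kappa|$. By the third identity, the mean of $p$ on $[0,\tau]$ has modulus at most $1/2$. Let $\alpha=\max_{0\le t\le\tau}|[U_t]_{uv}|$. By the first two identities, this mean is within $|\kappa|\alpha\tau/2=2N\alpha$ of $1$. Thus $\alpha\ge1/(4N)\gtrsim1$. Take $L_\mu=tH$ for a maximizing $t$. Its norm is at most $4\tau\lesssim\rho$.

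*(ii)* For a real diagonal matrix $X$, Duhamel's formula gives $\|[X,e^{-iL_\mu}]\|\le\|[X,L_\mu]\|$. Hence
$$\alpha\,|X_{uu}-X_{vv}|\le\|[X,L_\mu]\|.$$
The commutator is antisymmetric, so its norm is at most its largest absolute row sum. If $X$ is the distance from $u$, the sum of row $x$ is at most $[L_\mu]_{xx}\le\|L_\mu\|$. This gives the first bound.

For the second, note that $d_j\mu(x_j)/2\le[L_\mu]_{x_jx_j}\le\|L_\mu\|$, so
$$w_{x_{j-1}x_j}\le2\|L_\mu\|/\ell_j.\tag{7}$$
Deleting the edges of $P$ leaves one component for each $x_j$. Let $X$ equal $\ell_1+\dots+\ell_j$ on that component. By (7), the absolute row sums of $[X,L_\mu]$ are at most $4\|L_\mu\|$. □

### Proof of Theorem 3.2

We first build an eigenvector concentrated at $u$.

**Lemma B.1.** *Let $2\le k<r$. There is a bias supported within distance $k$ of $u$ whose Laplacian has $1$ as a simple eigenvalue, with a real unit eigenvector $\phi$ such that $\phi(u)^2\ge k/(k+1)$ and $\phi(x_{k+1})\ne0$.*

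*Proof.* Let $Y$ consist of $x_2,\dots,x_k$ and of all neighbors of $x_1$ at distance $2$ from $u$. Let $\Gamma$ consist of $Y$ and its neighbors. Then $u\notin\Gamma$ and $x_1,\dots,x_{k+1}\in\Gamma$, so $M:=|\Gamma|\ge k+1$. The stars centered in $Y$ have connected union. Hence the kernel of $H_Y=\sum_{y\in Y}S_y$ consists of the functions constant on $\Gamma$.

Let $p=|\mathcal N(u)\cap\Gamma|\ge1$. Split $\mathcal N(u)\setminus\Gamma$ into the set $A$ of neighbors of $x_1$ and the remainder $A'$. Every neighbor of $x_1$ lies in $\Gamma\cup A\cup\{u\}$.

For $0<\eta\le1/M$, compress $S_{x_1}+\eta S_u$ to $\ker H_Y$. An eigenvector of this compression with eigenvalue $\lambda\ne0$ vanishes outside $\Gamma\cup A\cup A'\cup\{u\}$, and is characterized by
$$\begin{aligned}(1+\eta-\lambda)\phi_z&=\phi_\Gamma+\eta\phi_u&&(z\in A),\\(\eta-\lambda)\phi_z&=\eta\phi_u&&(z\in A'),\\ \lambda M\phi_\Gamma&=(1+p\eta)(\phi_\Gamma-\phi_u)+\textstyle\sum_{z\in A}(\phi_\Gamma-\phi_z),\\0&=\phi_u+M\phi_\Gamma+\textstyle\sum_{z\in A\cup A'}\phi_z.\end{aligned}$$
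The last line, orthogonality to the constants, replaces the equation at $u$. Choose
$$\lambda=\frac{(1+p\eta)(1+\eta)+|A|\eta}{M\eta}>1+\eta+\frac{|A|}M.\tag{8}$$
The first three lines are then solved by $\phi_u=1$, $\phi_\Gamma=-\eta$, $\phi=0$ on $A$, and $\phi=-\eta/(\lambda-\eta)$ on $A'$. The last becomes
$$M\eta+\frac{|A'|\eta}{\lambda-\eta}=1.$$
Its left side tends to $0$ with $\eta$ and is at least $1$ at $\eta=1/M$, so some $\eta$ solves it. The negative entries of $\phi$ then sum to $-1$ and have modulus at most $\eta$. Therefore $\|\phi\|^2\le1+1/M<(k+1)/k$.

This eigenvalue is simple. Indeed, an eigenvector with $\phi_u=0$ vanishes on $A'$ and equals $-\phi_\Gamma/(\lambda-1-\eta)$ on $A$. The last line then reads $\phi_\Gamma\,(M-|A|/(\lambda-1-\eta))=0$, and (8) forces $\phi=0$.

Finally, consider $\Lambda H_Y+S_{x_1}+\eta S_u$ as $\Lambda\to\infty$. By first-order perturbation theory (Kato, 1966, Chapter II), its eigenvalues either diverge or converge, with multiplicity, to those of the compression. The eigenprojection converges whenever the limit is simple. Take $\Lambda$ large and divide the operator by its eigenvalue near $\lambda$. □

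In the rest of the proof, implied constants may depend on $k$ and $\Delta$, and on nothing else.

**Three decoupled blocks.** Let $V_u,V_v$ be the balls of radius $k+1$ around $u,v$, and let $V_0$ be the rest of $V$. Lemma B.1 gives operators $H_u,H_v$ acting on these balls, with eigenvectors $\phi,\phi'$. There are finitely many balls with a marked geodesic for given $k$ and $\Delta$, and we fix one choice for each. Put $x=x_{k+1}$ and $x'=x_{r-k-1}$. Then $\|H_u\|$ and $\|H_v\|$ are bounded above. The gaps around their eigenvalue $1$, and the numbers $|\phi(x)|$ and $|\phi'(x')|$, are bounded below.

Apply Proposition 5.1(a) to the part of $P$ from $u'=x_{k+3}$ to $v'=x_{r-k-3}$, which has length at least $3$. This gives an operator $H_{\mathrm{mid}}$ acting on $V_0$, with end weights $m,m'\asymp1$, together with $f,g,\kappa$. Their defining equations force $f$ and $g$ to vanish outside $V_0$. Set
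$$H_0=H_u+H_{\mathrm{mid}}+H_v.$$
Let $\Pi$ be the orthogonal projection onto $\ker(H_0-I)$, and let $Q$ be the pseudo-inverse of $H_0-I$. Both are block diagonal. The vectors $e_{u'},e_{v'}$ lie in the range of $H_0-I$, so kernel vectors vanish at $u'$ and $v'$. We may therefore assume $\Pi f=\Pi g=0$.

**The links.** A neighbor $z\in V_0$ of $x$ has distance $k+2$ from $u$, so its only possible neighbor on the middle path is $u'$. If $z\not\sim u'$, then $(H_0-I)e_z=-e_z$. If $z\sim u'$, then $(H_0-I)e_z=(m-1)e_z-me_{u'}$. In both cases $\Pi e_z=0$, and respectively
$$Qe_z=-e_z\qquad\text{or}\qquad Qe_z=-\frac{e_z+(m/\kappa)g}{1-m}.\tag{9}$$
The symmetric statements hold at $x'$. Let $\Omega=V_u\cup V_v\cup\mathcal N(x)\cup\mathcal N(x')$, a set of bounded size. Every $\xi$ supported on $\Omega$ thus satisfies
$$\|Q\xi\|\lesssim\|\xi\|/|\kappa|,\qquad\Pi\xi\in\operatorname{Span}(\phi,\phi').\tag{10}$$

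On $V_0$, the vector $S_x\phi$ equals $-\phi(x)$ at the neighbors of $x$ and vanishes elsewhere. For a neighbor $z'\in V_0$ of $x'$, the equation for $g$ gives $g(z')=-m'/(1-m')$ if $z'\sim v'$, and $g(z')=0$ otherwise. Let $\nu,\nu'\ge1$ count the common neighbors of $x,u'$ and of $x',v'$. By (9),
$$\gamma:=(S_{x'}\phi')^\top QS_x\phi=\frac{\nu\nu'\,mm'\,\phi(x)\phi'(x')}{(1-m)(1-m')\,\kappa},\qquad\text{so}\qquad|\gamma|\asymp\frac1{|\kappa|}.$$

**Weak coupling.** Let $\epsilon>0$ be small and set $\eta=\epsilon|\kappa|$. Define
$$b=-\phi^\top S_x\phi+\eta\,(S_x\phi)^\top QS_x\phi,$$
and define $b'$ symmetrically. Both are $\mathcal O(1)$ by (10). Put
$$W=S_x+S_{x'}+bH_u+b'H_v,\qquad H=H_0+\eta W.$$
For small $\epsilon$, the operator $H$ is a biased Laplacian of norm $\mathcal O(1)$. The range of $W$ is supported on $\Omega$, so $\|\eta QW\|=\mathcal O(\epsilon)$.

Let $\chi=\phi-\eta QW\phi+(\eta QW)^2\phi$, and define $\chi'$ from $\phi'$ in the same way. Using $(H_0-I)Q=I-\Pi$, we obtain
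$$(H-I)\chi=\Pi(\eta W\phi-\eta^2WQW\phi)+\eta W(\eta QW)^2\phi.$$
By (10), the first term lies in $\operatorname{Span}(\phi,\phi')$. Since $W\phi=S_x\phi+b\phi$ and $Q\phi=Q\phi'=0$, its $\phi$-component vanishes by the choice of $b$. Its $\phi'$-component is $-\omega$, where $\omega=\eta^2\gamma$ and $|\omega|\asymp\epsilon^2|\kappa|$. The second term is $\mathcal O(\epsilon^3|\kappa|)$.

The same computation applies to $\chi'$. Since $\chi=\phi+\mathcal O(\epsilon)$ and $\chi'=\phi'+\mathcal O(\epsilon)$,
$$(H-I)(\chi\pm\chi')=\mp\omega(\chi\pm\chi')+\mathcal O(\epsilon|\omega|).$$
At time $t=\pi/(2|\omega|)$, Duhamel's formula gives
$$e^{-it(H-I)}\phi=i\operatorname{sign}(\omega)\,\phi'+\mathcal O(\epsilon).$$
Decompose $e_u$ along $\phi$ and its orthogonal complement, and $e_v$ likewise with $\phi'$. By unitarity, both cross terms are $\mathcal O(\epsilon)$. Therefore
$$|[e^{-itH}]_{uv}|\ge\frac k{k+1}-\frac1{k+1}-\mathcal O(\epsilon)\ge1-\frac2k$$
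once $\epsilon$ is small enough in terms of $k$ and $\Delta$. Take $L_\mu=tH$. Its norm is $\mathcal O(\epsilon^{-2}/|\kappa|)=\mathcal O(\rho)$. □

### Proof of Proposition 3.1

Suppose the sensitivity tends to $1$ along a sequence of biases. Then $e^{-iL_\mu}e_u$ approaches $e_v$ up to a phase. Since $e^{-iL_\mu}$ commutes with $H=L_\mu/\|L_\mu\|$, we get $[H^j]_{uu}-[H^j]_{vv}\to0$ for every $j$. As $\mu(x)\le2\|L_\mu\|$, a subsequence of the normalized biases converges. Its limit is a nonzero bias $\mu$ whose Laplacian $H$ satisfies $[H^j]_{uu}=[H^j]_{vv}$ for all $j$.

The cases $j=1,2$ give $w_{au}=w_{vb}+w_{vb'}$ and $w_{au}^2=w_{vb}^2+w_{vb'}^2$. By symmetry, we may thus assume $w_{vb'}=0$. Then $\mu(v)=\mu(b')=0$, and $w_{au}=w_{vb}=w_{bb'}=:w$.

Apart from the edge $bb'$, the weighted graph is now invariant under exchanging $(a,u)$ with $(b,v)$. That edge contributes $w^3$ to $(He_v)^\top H(He_v)$ and nothing to $(He_u)^\top H(He_u)$. The case $j=3$ therefore gives $w=0$. Hence $\mu=0$, a contradiction. □

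### Proof of Proposition 3.2

The vector $g=(I+L_\mu)^{-1}e_u$ is non-negative and sums to $1$. At any $x\ne u$ with $g(x)>0$, we have $L_\mu g(x)=-g(x)<0$, so some neighbor of $x$ has a larger value. If $g(v)>0$, there is thus a strictly increasing path from $v$ to $u$. It has at least $r+1$ nodes, so $g(v)\le1/(r+1)$.

Let $p(t)=[e^{-tL_\mu}]_{uv}\ge0$ and $h=p(1)\le1$. The spectral theorem gives $|p'(t)|\le1/(et)$, so $p\ge h/2$ on $[1,1+h]$. Hence
$$\frac1{r+1}\ge g(v)=\int_0^\infty e^{-t}p(t)\,dt\ge\frac{h^2}{2e^2},$$
and $2e^2<15$. □

## Appendix C

### Proof of Theorem 4.1

*(i)* The first inequality holds because $T_k(\tilde L_\mu)$ is the entrywise real part of $\mathcal V_k$.

If $P$ is exceptional, take $L_\mu=S_x$ as in the proof of Theorem 3.1. Then $[T_r(\tilde L_\mu)]_{uv}$ is a nonzero multiple of $[S_x^r]_{uv}$, and there are finitely many cases.

Otherwise, take $L_\mu=H$ from Proposition 5.1(b), so that $\tilde L_\mu=2H-I$. For an eigenvalue $\lambda<1$ of $H$, write $2\lambda-1=\cos\omega$ with $\omega\in(0,\pi]$. Then $\sin(\omega/2)=\sqrt{1-\lambda}\gtrsim1/\sigma$. Since $|\sum_{k=1}^N\cos k\omega|\le1/\sin(\omega/2)$,
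$$\Big\|\frac1N\sum_{k=1}^NT_k(\tilde L_\mu)-\psi\psi^\top\Big\|\lesssim\frac\sigma N.$$
For a suitable $N\asymp\sigma$, the left side is at most $|\psi(u)\psi(v)|/2$. Some $k\le N$ then satisfies $|[T_k(\tilde L_\mu)]_{uv}|\ge|\psi(u)\psi(v)|/2\gtrsim1$.

*(ii)* We use three published results. The last two can be found in DeVore and Lorentz (1993).

- **Crouzeix and Palencia (2017).** For a square matrix $M$ and a polynomial $q$, we have $\|q(M)\|\le(1+\sqrt2)\max_{\|f\|=1}|q(f^*Mf)|$.
- **Bernstein.** If $|q|\le1$ on $[-1,1]$ and $\eta\ge0$, then $|q(z)|\le e^{\eta\deg q}$ whenever $|z-1|+|z+1|\le2\cosh\eta$.
- **Jackson.** An even, $2\pi$-periodic, $k$-Lipschitz function is uniformly within $\mathcal O(k/N)$ of a cosine polynomial of degree $N$.

Delete the edges of $P$, and let $X$ be the diagonal matrix equal to $\sqrt{\ell_1}+\dots+\sqrt{\ell_j}$ on the component of $x_j$. For a unit vector $f\in\mathbb C^V$, consider the entire function
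$$h(t)=f^*e^{itX}\tilde L_\mu e^{-itX}f.$$
It maps $\mathbb R$ into $[-1,1]$. Only the edges of $P$ contribute to $h''$. By (7), the entry of $\tilde L_\mu$ on the $j$-th edge has modulus at most $4/\ell_j$. Hence
$$|h''(t)|\le8e^{\sigma|\operatorname{Im}t|}\sum_j|f(x_{j-1})f(x_j)|\le8e^{\sigma|\operatorname{Im}t|}.$$

Write $h_0=h(0)$. On $\mathbb R$, the functions $1\pm h$ are non-negative and have second derivative at most $8$. Taylor's formula therefore gives $h'(0)^2\le16(1-|h_0|)\le16(1-h_0^2)$. For $s>0$, the point $z=h(-is)$ lies within $4s^2e^{s\sigma}$ of $h_0-ish'(0)$. It follows that
$$|z\mp1|\le(1\mp h_0)+8s^2(1\pm h_0)+4s^2e^{s\sigma}.$$
Adding the two inequalities, with $\eta=5se^{s\sigma/2}$,
$$|z-1|+|z+1|\le2+24s^2e^{s\sigma}\le2\cosh\eta.$$

The numerical range of $M=e^{sX}\tilde L_\mu e^{-sX}$ thus lies in this ellipse. By the first two cited results,
$$\alpha e^{s\sigma}\le|[q(M)]_{vu}|\le(1+\sqrt2)\,e^{\eta\deg q}.$$
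Choose $s$ so that $e^{s\sigma}=9/\alpha$. Then $\eta\deg q\ge1$ and $\eta=15\log(9/\alpha)/(\sigma\sqrt\alpha)$, which is the claimed bound.

Finally, $\omega\mapsto e^{ik|\omega|}$ on $[-\pi,\pi]$ extends to an even, periodic, $k$-Lipschitz function. By Jackson's theorem, some polynomial $q$ of degree $\mathcal O(k/\alpha)$ is within $\alpha/2$ of $e^{ik\arccos(\cdot)}$ on $[-1,1]$. If $|[\mathcal V_k]_{uv}|\ge\alpha$, then $2q/3$ is bounded by $1$ on $[-1,1]$ and has sensitivity at least $\alpha/3$. The bound just proved gives $k\ge c(\alpha)\sigma$. □
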